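# Uniform Error Bounds for Gaussian Process Regression with Closed-Loop Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-based controllers are often certified through uniform error bounds for Gaussian process regression. If the unknown dynamics are a sample from the prior, the standard bound scales the posterior variance by a logarithmic factor. Its proof does not cover training inputs that depend on the dynamics, as the states of a continuous-time system do. In this paper, we determine what can be guaranteed for such closed-loop data. We prove a computable bound for all Lipschitz kernels and all feedback mechanisms, whose scaling factor is the effective dimension of the data times a logarithm. We show that the effective dimension is necessary, for every estimator and every sufficiently regular strictly positive definite kernel in two or more dimensions. Data from an ordinary PD loop can even make the posterior mean diverge under the correct prior. Furthermore, we construct estimators that use the feedback law to recover the logarithmic factor for data recorded at rest or over short horizons. Finally, we derive safety guarantees and show that the standard safety certificate can fail by a polynomial factor.

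## 1 Introduction

A safety guarantee for a learning-based controller requires a bound on the model error. Lederer, Umlauft and Hirche [1] gave such a bound for Gaussian process (GP) regression. If the unknown function $f$ is a sample from the prior, then with high probability

$$|f(x)-\nu_N(x)|\le\sqrt{\beta}\,\sigma_N(x)+\gamma\qquad\forall x\in\mathbb X. \tag{1}$$

Here $\nu_N$ and $\sigma_N$ are the posterior mean and standard deviation after $N$ measurements, $\gamma$ is negligible, and $\beta=O(\log N)$. This small, computable factor makes the bound attractive in control, and it has been carried over to models trained on roll-outs of the controlled system [2].

The proof of (1) uses that $\nu_N$ and $\sigma_N^2$ are the conditional moments of $f$. This holds for the grids in the simulations of [1], and also when each input is computed from earlier measurements. It generally fails for the states of a continuous-time system. Between two samples the state is moved by $f$ itself, so its position carries information that the regression ignores. To our knowledge, it was not known whether (1) survives this dependence, or what should replace it.

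The main contribution of this paper is the answer to both questions. Let $D_N$ be the effective dimension of the recorded inputs. We prove that (1) holds for arbitrary closed-loop data with $\beta=O((1+D_N)\log N)$. We also prove that $\beta$ must be at least of order $D_N$, whichever estimator is used. For Matérn kernels this is a power of $N$, and a PD controller can produce data on which the posterior mean diverges at a polynomial rate. When the feedback law is known, we give two corrected estimators that recover a logarithmic factor in our PD examples.

Section 2 introduces closed-loop data and discusses earlier work. Section 3 presents the error bound, the lower bounds and the corrected estimators. Section 4 applies them to tracking control, and Section 5 analyzes two control experiments. All proofs are in the appendix.

## 2 Background

### 2.1 Gaussian Process Regression and Closed-Loop Data

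Let $\mathbb X\subset\mathbb R^d$ be compact, and let $M(\tau)$ be the smallest size of a $\tau$-net in $\mathbb X$. Let $k$ be a covariance kernel with Lipschitz constant $L_k$ in each argument. Its reproducing kernel Hilbert space (RKHS) is $\mathcal H$, with norm $\|\cdot\|_k$. For inputs $x_1,\dots,x_N$ with kernel matrix $K_N$, kernel vector $k_N(x)$, measurements $y$ and noise variance $\sigma_n^2>0$, set

$$\nu_N(x)=k_N(x)^\top(K_N+\sigma_n^2I)^{-1}y,\qquad \sigma_N^2(x)=k(x,x)-k_N(x)^\top(K_N+\sigma_n^2I)^{-1}k_N(x).$$

We call these the posterior mean and variance even when they are not conditional moments. The effective dimension is

$$D_N=\operatorname{tr}\big(K_N(K_N+\sigma_n^2I)^{-1}\big).$$

It is at most the number of distinct inputs.

**Assumption 2.1 (Closed-loop data).** There is a filtration $(\mathcal F_i)$ such that $f\sim\mathcal{GP}(0,k)$ is $\mathcal F_0$-measurable and $x_i\in\mathbb X$ is $\mathcal F_{i-1}$-measurable. The measurement $y_i=f(x_i)+\epsilon_i$ is $\mathcal F_i$-measurable, and $\epsilon_i$ has conditional law $\mathcal N(0,\sigma_n^2)$ given $\mathcal F_{i-1}$.

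An input may thus depend on $f$ and on past noise in any way. As in [1], $L_f$ denotes a number such that $f$ is $L_f$-Lipschitz with probability at least $1-\delta_L$. For smooth kernels it can be computed from [1, Theorem 3.2].

**Definition 2.1.** The inputs are *non-informative* if each $x_i$ is a function of $y_1,\dots,y_{i-1}$ and of randomness independent of $f$ and the noise.

For non-informative inputs, [1, Theorem 3.1] gives (1) with $\beta=2\log(M(\tau)/\delta)$, failure probability at most $\delta+\delta_L$, and a term $\gamma$ that vanishes as $\tau\to0$. This includes discrete-time systems whose successor state is itself the measurement.

### 2.2 Related Work

Bayesian error bounds for sequential designs were derived in [3]. They were made uniform and computable for control in [1] and extended to unknown hyperparameters in [4]. The exact order of $\beta$ for standard kernels was recently found in [5]. These proofs all require non-informative inputs.

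For a fixed function in $\mathcal H$, self-normalized bounds allow arbitrary feedback [6, 7]. We use them for the noise term. They do not apply to the function itself, because samples of an infinite-dimensional GP almost surely lie outside $\mathcal H$. Misspecified versions require a uniform approximation of $f$ by an element of $\mathcal H$ of known norm [8]. Our bound involves only the recorded inputs. Its proof uses determinantal identities known from kernel approximation [9, 10].

Lower bounds for RKHS functions were obtained in [11, 12], for linear or specially constructed kernels and inputs that react to past noise. Under a GP prior, reacting to past measurements does no harm. Our lower bounds have a different cause, and their inputs do not depend on the noise at all.

That feedback biases regression is classical in econometrics [13] and system identification [14], and preferential sampling is known to bias kriging [15]. We quantify this effect for general kernels under a correct prior. Our key lemma uses the Kac–Rice method [16]. It is similar in spirit to the uniqueness theorems for zeros of Gaussian analytic functions in [17]. Our two corrections adapt the Jacobian factor of simultaneous equation models [13] and the simulated regressors of two-stage identification [18].

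## 3 Probabilistic Uniform Error Bounds for Closed-Loop Data

We first derive a bound that needs no information about how the inputs arise. We then show that its scaling factor cannot be reduced in general, and finally how it can be reduced when the feedback law is known.

### 3.1 Exploiting the Effective Dimension

**Theorem 3.1.** Let Assumption 2.1 hold. Fix $\delta\in(0,1)$ and numbers $0<\tau_N\le\sigma_n^2/(2L_kN^2)$, and set

$$\begin{aligned}
B_N^2&=4(D_N+2)\log\big(\sqrt2\,M(\tau_N)\big)+4\log(8N^2/\delta),\\
\gamma_N&=L_f\tau_N+B_N\sqrt{2L_k\tau_N},\\
\sqrt{\beta_N}&=B_N+\frac{\sqrt N\gamma_N}{\sigma_n}+\sqrt{\log\det(I+\sigma_n^{-2}K_N)+2\log(2/\delta)}.
\end{aligned}$$

With probability at least $1-\delta-\delta_L$,

$$|f(x)-\nu_N(x)|\le\eta_N(x):=\sqrt{\beta_N}\,\sigma_N(x)+\gamma_N\qquad\forall x\in\mathbb X,\ \forall N\ge1. \tag{2}$$

Beyond the constants of [1], the bound needs only the eigenvalues of $K_N$. The log-determinant is at most $D_N(1+\log(1+\sigma_n^{-2}\|K_N\|))$. The largest admissible $\tau_N$ therefore gives

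$$\beta_N=O\big((1+D_N)\log N+\log(1/\delta)\big),\qquad \gamma_N=O(B_N/N).$$

The proof shows that, on all finite input sets simultaneously, a GP sample behaves like an element of $\mathcal H$ with norm $B_N$.

### 3.2 Necessity of the Effective Dimension

Let $d\ge2$, and let $\mathbb X=\mathbb I\times\mathbb Z$ be a box with nonempty interior, where $\mathbb I$ is an interval. We write $\partial_1$ for the derivative along $\mathbb I$.

**Assumption 3.1.** The kernel is strictly positive definite, and its samples lie in $C^{1,\alpha}(\mathbb X)$ for some $\alpha\in(0,1]$. A function $\psi\in\mathcal H$ satisfies $1\le\partial_1\psi\le2$. It is negative on the left face of the box and positive on the right face.

For Matérn kernels of smoothness $s>1$ and $\mathbb I=[-1,1]$, we can take the first coordinate as $\psi$. In general, the conditions on the kernel already provide such a $\psi$ on a smaller box. Indeed, near an interior point $x_0$, some ratio $g/k(\cdot,x_0)$ with $g\in\mathcal H$ is nonconstant along $\mathbb I$. Near a point where this ratio has value $c$ and nonzero derivative, a multiple of $g-c\,k(\cdot,x_0)$ is admissible.

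Suppose the feedback force $-\kappa\psi$ holds the first coordinate against the unknown force $f$, while the other coordinates are set to distinct values $z_1,\dots,z_m$. The rest positions $\xi_j\in\mathbb I\times\{z_j\}$ solve

$$f(\xi_j)=\kappa\psi(\xi_j). \tag{3}$$

They exist and are unique on the event

$$E_\kappa=\{\|\nabla f\|_\infty<\kappa/2,\ \ |f|<\kappa|\psi|\text{ on the two faces}\},$$

whose probability tends to one as $\kappa\to\infty$. The *rest experiment* measures $f$ at each $\xi_j$ exactly $R$ times, so $N=mR$. Outside $E_\kappa$ its inputs are arbitrary. Let $\mu_m>0$ be the smallest eigenvalue of the kernel matrix, minimized over all choices of one point from each segment $\mathbb I\times\{z_j\}$.

**Theorem 3.2.** Let Assumption 3.1 hold, and set $\rho=m^{-1/(2\alpha)}$. The following statements hold as $m\to\infty$, with constants $c,C>0$ independent of $m$.

(a) *Divergence.* There are finitely many fixed interior points $p_l$ such that the rest experiment with $\kappa=\sqrt m$, any $z_j$, and $R\ge\sigma_n^2/\mu_m$ satisfies

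$$P\Big(\max_l|f(p_l)-\nu_N(p_l)|\ge c\sqrt m\Big)\to1 .$$

(b) *Fixed gain.* Fix $\kappa>0$. Let the $z_j$ lie within distance $\rho$ of each other, and let $R\ge m\sigma_n^2/(\rho^2\mu_m)$. With probability at least $P(E_\kappa)-o(1)$, some $x\in\mathbb X$ satisfies

$$|f(x)-\nu_N(x)|\ge c\rho\qquad\text{and}\qquad\sigma_N(x)\le C\rho/\sqrt m. \tag{4}$$

(c) *Every estimator.* For all large $m$, there are closed-loop data with $m+1$ distinct inputs and a deterministic point $x$ with the following property. For every estimator $\hat f$ computed from these data, (4) holds with $\hat f$ in place of $\nu_N$ with probability at least $1/3$.

Since $D_N\le m+1$, every part forces $\beta\ge cD_N$ in (1). In (b) and (c) this applies whenever $\gamma=o(\rho)$, which holds for $\gamma_N$ in these experiments. The scaling factor of Theorem 3.1 is therefore optimal up to a factor $O(\log N)$.

For Matérn kernels and $z_j$ on a regular grid, $\mu_m\ge cm^{-2s/(d-1)}$ [19, Chapter 12]. Taking $R$ of order $m^{2s/(d-1)}$ in part (a) gives

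$$\|f-\nu_N\|_\infty\ge c\,N^{\frac{d-1}{2(2s+d-1)}},$$

whereas the logarithmic bound would give $O(\sqrt{\log N})$. For the squared exponential kernel, $\mu_m\ge\exp(-Cm^{2/(d-1)})$ [19, Chapter 12]. The error then reaches $c(\log N)^{(d-1)/4}$, which violates the logarithmic bound for $d\ge4$.

The cause is visible in (3). The controller explains the data as well as the plant does, and the regression learns a fixed fraction of the controller.

### 3.3 Exploiting Knowledge of the Feedback Law

By Theorem 3.2(c), a smaller factor requires structure in the feedback. In the rest experiment, it suffices to correct the mean and keep the variance.

Let $\mathcal C$ be the set of $L_f$-Lipschitz functions that satisfy the conditions defining $E_\kappa$. Let $\pi$ be the GP conditioned on (3), with the $\xi_j$ treated as fixed. Define

$$W(g)=1_{\mathcal C}(g)\prod_{j=1}^m\partial_1(\kappa\psi-g)(\xi_j),\qquad \nu^*(x)=\frac{\int g(x)W(g)\,\pi(dg)}{\int W(g)\,\pi(dg)} .$$

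**Theorem 3.3.** Consider any rest experiment under Assumption 3.1. Fix $\tau>0$ and $\delta\in(0,1)$, and set $\beta=2\log(2M(\tau)/\delta)$. With probability at least $P(f\in\mathcal C)-\delta$,

$$|f(x)-\nu^*(x)|\le\sqrt\beta\,\sigma_N(x)+2L_f\tau+\sqrt{2\beta L_k\tau}\qquad\forall x\in\mathbb X.$$

For a moving system we use a different correction. We predict each input from the earlier measurements and train on the predictions in place of the true inputs.

**Theorem 3.4.** Let Assumption 2.1 hold. Let $\tilde x_i=\Pi_i(y_1,\dots,y_{i-1})\in\mathbb X$ for fixed measurable maps $\Pi_i$, and compute $\tilde\nu_N,\tilde\sigma_N$ from the pairs $(\tilde x_i,y_i)$. Fix $N$, $\tau,\Gamma>0$ and $\delta\in(0,1)$, and set

$$\sqrt\beta=\sqrt{2\log\frac{M(\tau)}{\delta}}+\frac{L_f\Gamma}{\sigma_n},\qquad \gamma=L_f\tau+\Big(\sqrt\beta+\frac{\|y\|}{\sigma_n}\Big)\sqrt{2L_k\tau}.$$

Outside an event of probability at most $\delta$, the following holds. If $f$ is $L_f$-Lipschitz and $\sum_{i\le N}\|x_i-\tilde x_i\|^2\le\Gamma^2$, then

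$$|f(x)-\tilde\nu_N(x)|\le\sqrt\beta\,\tilde\sigma_N(x)+\gamma\qquad\forall x\in\mathbb X.$$

The condition on $\Gamma$ can be checked from the data. If the unit ball of $\mathcal H$ is $L_{\mathcal H}$-Lipschitz, then (10) below gives $\tilde\sigma_N\le(1+L_{\mathcal H}\Gamma/\sigma_n)\sigma_N$. For bounded $\Gamma$, the band is thus as narrow as that of [1], up to a constant.

## 4 Safety Guarantees for Control with Closed-Loop Data

### 4.1 Tracking Control Design

We consider the system and the feedback linearizing controller of [1]:

$$\ddot q=f(x)+u,\qquad u=-\hat f(x)+\ddot q_d-k_c(\lambda e+\dot e)-\lambda\dot e . \tag{5}$$

Here $q_d$ is the reference, $e=q-q_d$ is the tracking error, $k_c>0$ and $\lambda\ge1$. The state is $x=(q,\dot q)$, or $x=(q,\dot q,z)$ with a prescribed signal $z(t)$ such as the angle of another joint. The error satisfies

$$\ddot e+(k_c+\lambda)\dot e+k_c\lambda e=f(x)-\hat f(x). \tag{6}$$

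Its impulse response $\varphi$ is the convolution of $\exp(-\lambda t)$ and $\exp(-k_ct)$, so $\dot\varphi=\exp(-k_ct)-\lambda\varphi$. By Young's inequality, $G=(\varphi,\dot\varphi)$ satisfies

$$\int_0^\infty\|G\|\,dt\le\frac3{k_c},\qquad\int_0^\infty\|G\|^2\,dt\le\frac3{k_c}. \tag{7}$$

### 4.2 Stability Analysis

The following guarantee covers offline, episodic and event-triggered learning.

**Theorem 4.1.** Let the data satisfy Assumption 2.1, let $\hat f=\nu_{N(t)}$ for a piecewise constant $N(t)\ge1$, and let $e(0)=\dot e(0)=0$. With probability at least $1-\delta-\delta_L$, as long as the state remains in $\mathbb X$,

$$\|(e,\dot e)(t)\|\le\int_0^t\|G(t-t')\|\,\eta_{N(t')}(x(t'))\,dt'\le\frac3{k_c}\sup_{t'\le t}\eta_{N(t')}(x(t')).$$

Equation (6) also provides the predictions for Theorem 3.4. Record data with $\hat f=0$ at the times $t_i=(i-1)\Delta$, and let $T=N\Delta$. Solve (6) from the true initial error, with its right side replaced by $y_i$ on $[t_i,t_{i+1})$. Let $\tilde x_i$ be the resulting state at time $t_i$, projected onto $\mathbb X$, which we take to be convex.

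**Theorem 4.2.** Outside an event of probability at most $\delta$, the following holds. If $f$ is $L_f$-Lipschitz and the state stays in $\mathbb X$ with speed at most $V$, then $\sum_i\|x_i-\tilde x_i\|^2\le\Gamma^2$ for

$$\Gamma=\sigma_n\sqrt{\frac{3T}{k_c}}+\frac3{k_c}\Big(\sigma_n\sqrt{2\log(1/\delta)}+L_fV\sqrt{T\Delta}\Big).$$

At high sampling rates, feedback therefore adds about $L_f\sqrt{3T/k_c}$ to $\sqrt\beta$, however large $N$ and $D_N$ are.

If the initial error is not deterministic, we round it to a grid of spacing $1/N$ and apply Theorem 3.4 to every grid value. For fixed $\lambda$, this adds $O(N^{-1/2})$ to $\Gamma$. The union bound adds $O(\log N)$ to the logarithm in $\beta$.

## 5 Analytical Evaluation

We analyze two experiments with the controller (5). Both are run without additional excitation.

### 5.1 Planar System Tracking a Ramp

Let $\mathbb X=[-2,2]^2$ and $k(x,x')=k_1(q,q')+\dot q\dot q'$, where $k_1$ is the Matérn kernel of smoothness $3/2$. This models a position-dependent force and an unknown viscous coefficient. For an integer $T$, choose $\hat f=0$, $\lambda=1$, $k_c=T$ and $q_d(t)=t/T$. Start with zero error at time $-T$, and take $N=T^6$ equally spaced samples in $[0,T)$.

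**Theorem 5.1.** There is $c>0$ such that $P(\|f-\nu_N\|_\infty\ge cN^{1/12})\to1$ as $T\to\infty$.

In this experiment $T/k_c=1$. Theorems 3.4 and 4.2 therefore give a valid band with $\beta=O(\log N)$ and $\tilde\sigma_N\le C\sigma_N$ from the same measurements. Regression on the exact states diverges, while regression on the simulated states satisfies the logarithmic bound.

### 5.2 Manipulator with a Second Joint

Let $\mathbb X=[-1,1]^3$, and let $k$ be a Matérn kernel of smoothness $s>1$. Starting from rest at zero, hold the first joint at $q_d=0$ with $\hat f=0$ and $k_c=\lambda=m^{1/4}$. Step the second joint $z$ through $m$ equally spaced values. Keep each value for $R$ sampling periods, where $\sigma_n^2/\mu_m\le R\le Cm^{2s}$, and sample at the end of each period.

Afterwards, use $\hat f=\nu_N$ to hold a set-point, starting from zero error. If [1, Theorem 4.1] is applied to these data with $\tau=N^{-3}$, it certifies a limiting error of $O(\sqrt{\log N})/(k_c\lambda)$.

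**Theorem 5.2.** There are sampling periods $\Delta_m$ and finitely many fixed set-points such that the following holds with probability tending to one. At one of these set-points, for all sufficiently large gains $k_c=\lambda$,

$$\lim_{t\to\infty}|e(t)|\ge\frac{c\,N^{1/(4s+2)}}{k_c\lambda}.$$

The true error thus exceeds the certified one by a power of $N$, although the prior and the noise model are correct.

## 6 Conclusion

Under a GP prior, the scaling factor of a uniform error bound for closed-loop data is the effective dimension, up to a factor $\log N$. This factor always suffices, and no estimator avoids it in general. A logarithmic factor can be recovered from a known feedback law, for data recorded at rest or over horizons comparable to the gain.

Our counterexamples are asymptotic and use poorly excited experiments. They show that applying the logarithmic bound to roll-out data needs a separate justification, but not that a particular algorithm such as that of [2] fails. Whether the remaining factor $\log N$ is necessary is open.

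## References

[1] A. Lederer, J. Umlauft, S. Hirche. Uniform error bounds for Gaussian process regression with application to safe control. NeurIPS, 2019.

[2] A. Lederer, J. Umlauft, S. Hirche. Episodic Gaussian process-based learning control with vanishing tracking errors. arXiv:2307.04415.

[3] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. IEEE Trans. Inf. Theory, 2012.

[4] A. Capone, A. Lederer, S. Hirche. Gaussian process uniform error bounds with unknown hyperparameters for safety-critical applications. ICML, 2022.

[5] Y. Zheng. Posterior-width UCB: nearly tight Bayesian cumulative regret bound via sharp exploration coefficients. arXiv:2612.11358.

[6] Y. Abbasi-Yadkori. Online learning for linearly parametrized control problems. PhD thesis, University of Alberta, 2012.

[7] J. Whitehouse, Z. S. Wu, A. Ramdas. On the sublinear regret of GP-UCB. NeurIPS, 2023.

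[8] I. Bogunovic, A. Krause. Misspecified Gaussian process bandit optimization. NeurIPS, 2021.

[9] M. Dereziński, R. Khanna, M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. arXiv:2002.09073.

[10] J. Schreurs, M. Fanuel, J. Suykens. Ensemble kernel methods, implicit regularization and determinantal point processes. arXiv:2006.13701.

[11] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.

[12] H. Hu, D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.

[13] T. Haavelmo. The statistical implications of a system of simultaneous equations. Econometrica, 1943.

[14] U. Forssell, L. Ljung. Closed-loop identification revisited. Automatica, 1999.

[15] P. Diggle, R. Menezes, T. Su. Geostatistical inference under preferential sampling. J. R. Stat. Soc. C, 2010.

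[16] J.-M. Azaïs, M. Wschebor. Level Sets and Extrema of Random Processes and Fields. Wiley, 2009.

[17] R. Lyons, A. Zhai. Zero sets for spaces of analytic functions. Ann. Inst. Fourier, 2018.

[18] P. Van den Hof, R. Schrama. An indirect method for transfer function estimation from closed loop data. Automatica, 1993.

[19] H. Wendland. Scattered Data Approximation. Cambridge University Press, 2005.

[20] V. Bogachev. Gaussian Measures. AMS, 1998.

[21] T. Royen. A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions. Far East J. Theor. Stat., 2014.

[22] C. Borell. Convex measures on locally convex spaces. Ark. Mat., 1974.

[23] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.

## A Proof of Theorem 3.1

For a finite sequence $X$ of inputs, let $g_X$ be the vector of values of $g$ and $K_X$ the kernel matrix. We use three standard identities, in which $\Lambda$ is positive diagonal:

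$$v^\top(K_X+\Lambda)^{-1}v=\min_{g\in\mathcal H}\ \|g\|_k^2+\|\Lambda^{-1/2}(v-g_X)\|^2, \tag{8}$$

$$\sigma_N^2(x)=\min_{w}\ \Big\|k(\cdot,x)-\sum_iw_ik(\cdot,x_i)\Big\|_k^2+\sigma_n^2\|w\|^2, \tag{9}$$

$$\sigma_N(x)=\sup\{g(x):\|g\|_k^2+\sigma_n^{-2}\|g_X\|^2\le1\}. \tag{10}$$

The minimizer in (8) is the posterior mean for the data $v$. The minimizer in (9) satisfies $\nu_N(x)=w^\top y$. Moreover,

$$|g(x)-g(x')|\le\|g\|_k\sqrt{2L_k\|x-x'\|}. \tag{11}$$

By (10), $\sigma_N$ therefore has modulus of continuity $\sqrt{2L_k\tau}$.

The following lemma controls all input sequences on a grid at once.

**Lemma A.1.** Fix a set of $M$ points. With probability at least $1-\delta'$, every finite sequence $X$ in this set and every positive diagonal $\Lambda$ satisfy

$$f_X^\top(K_X+\Lambda)^{-1}f_X\le4\log(\sqrt2M)\operatorname{tr}\big(K_X(K_X+\Lambda)^{-1}\big)+4\log(2/\delta').$$

*Proof.* For a subset $S$ of size $j\ge1$ with invertible $K_S$, the variable $Q_S=f_S^\top K_S^{-1}f_S$ is $\chi^2_j$-distributed. Hence $E\exp(Q_S/4)=2^{j/2}$, and

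$$Q_S\le4|S|\log(\sqrt2M)+4\log(2/\delta') \tag{12}$$

fails with probability at most $M^{-j}\delta'/2$. Since $\sum_{j\ge1}\binom MjM^{-j}<2$, all these inequalities hold together with probability at least $1-\delta'$. Put $Q_\emptyset=0$.

Now fix $X$ and $\Lambda$, and let $S$ range over subsets of the indices of $X$. The expansion

$$\det(A+\Lambda)=\sum_S\det(A_S)\prod_{i\notin S}\Lambda_{ii}$$

shows that $p(S)=\det(K_S)\prod_{i\notin S}\Lambda_{ii}/\det(K_X+\Lambda)$ is a probability distribution. Taking $A=aK_X$ and differentiating at $a=1$ gives

$$\sum_Sp(S)|S|=\operatorname{tr}\big(K_X(K_X+\Lambda)^{-1}\big).$$

Almost surely, each $f_S$ lies in the range of $K_S$. Thus $K_S+f_Sf_S^\top$ is singular whenever $K_S$ is. Taking $A=K_X+f_Xf_X^\top$ and using the matrix determinant lemma gives

$$f_X^\top(K_X+\Lambda)^{-1}f_X=\sum_{S:\,p(S)>0}p(S)Q_S.$$

Averaging (12) with respect to $p$ proves the lemma. ∎

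*Proof of Theorem 3.1.* For each $N$, apply Lemma A.1 to a minimal $\tau_N$-net with $\delta'=\delta/(4N^2)$. The total failure probability is below $\delta/2$. We work on the complementary event and assume that $f$ is $L_f$-Lipschitz.

Fix $N$ and $x$. Round $x,x_1,\dots,x_N$ to net points $p_0,p_1,\dots,p_N$. Rounding changes $K_N$ by at most $2NL_k\tau_N$ in operator norm. By Weyl's inequality, it changes $D_N$ by at most $2N^2L_k\tau_N/\sigma_n^2\le1$. Adding $p_0$ with any noise variance $\varepsilon^2$ increases the trace in Lemma A.1 by at most one, by eigenvalue interlacing. The lemma and (8) thus provide $g\in\mathcal H$ such that $h=f-g$ satisfies

$$\|g\|_k^2+\sigma_n^{-2}\sum_{i=1}^Nh(p_i)^2+\varepsilon^{-2}h(p_0)^2\le B_N^2 .$$

By (11), rounding changes each value of $h$ by at most $\gamma_N$. For the original inputs $X$, it follows that

$$|h(x)|\le\varepsilon B_N+\gamma_N,\qquad\big(\|g\|_k^2+\sigma_n^{-2}\|h_X\|^2\big)^{1/2}\le B_N+\sqrt N\gamma_N/\sigma_n .$$

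With the weights from (9),

$$f(x)-w^\top f_X=h(x)+\Big\langle g,\,k(\cdot,x)-\sum_iw_ik(\cdot,x_i)\Big\rangle_k-w^\top h_X.$$

The Cauchy–Schwarz inequality and $\varepsilon\to0$ yield

$$|f(x)-w^\top f_X|\le\gamma_N+\big(B_N+\sqrt N\gamma_N/\sigma_n\big)\sigma_N(x).$$

Finally, the inputs are predictable. The self-normalized inequality [6, 7] therefore states that, with probability at least $1-\delta/2$, for all $N$ and $x$,

$$|w^\top\epsilon|\le\sigma_N(x)\sqrt{\log\det(I+\sigma_n^{-2}K_N)+2\log(2/\delta)}.$$

Adding the two estimates proves (2). ∎

## B Proof of Theorem 3.2

We use the following facts about a centered GP with samples in $C^{1,\alpha}$.

- The space $\mathcal H$ embeds continuously in $C^{1,\alpha}$, and centered balls in $C^1$ have positive probability [20].
- For symmetric $U$, $g\in\mathcal H$ and $\theta>0$, the Cameron–Martin formula gives $P(\theta f-g\in U)\ge\exp(-\|g\|_k^2/(2\theta^2))\,P(\theta f\in U)$ [20].
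- Closed symmetric convex sets satisfy the Gaussian correlation inequality $P(f\in U\cap U')\ge P(f\in U)P(f\in U')$ [21].

Fix a compact interval $J\subset\mathbb I$, and let $S=\bigcup_jJ\times\{z_j\}$. For $t\in J^m$, write $g_t=(g(t_j,z_j))_{j\le m}$, and let $K_t$ be the covariance of $f_t$. The next two lemmas need only the regularity of $f$ and the invertibility of all $K_t$. For fixed $h\in\mathcal H$ and $b>0$, they concern the situation

$$|\partial_1(h-f)|\le b\text{ on }S,\qquad f_t=h_t,\qquad t\in\operatorname{int}J^m. \tag{13}$$

The first lemma says that an element of $\mathcal H$ which crosses $h$ at the same places as the sample must have a large norm.

**Lemma B.1.** Let $a>0$ and $P_b=P(\|\partial_1f\|_\infty\le5b)$. Outside an event of probability at most $\exp(-m)/P_b$, the following holds for all $t$ satisfying (13). Every $g\in\mathcal H$ with $g_t=h_t$ and $\partial_1(h-g)>a$ on $S$ satisfies

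$$\|g\|_k\ge\frac{a\sqrt m}{10b}.$$

*Proof.* Put $\theta=a/(10b)$. Let $A$ be the deterministic set of $t\in\operatorname{int}J^m$ for which such a $g$ exists with $\|g\|_k<\theta\sqrt m$. This set is open. Indeed, for $t'$ near $t$ we can add to $g$ the minimum norm interpolant of $(h-g)_{t'}$, whose norm tends to zero as $t'\to t$. Define

$$Z=\int_A\det(2\pi K_t)^{-1/2}\,dt,$$

and let $\mathcal B$ be the event that (13) holds for some $t\in A$.

On $\mathcal B$, the set $\{t\in A:\|f_t-h_t\|_\infty\le\varepsilon\}$ contains a cube of side $2\varepsilon/b$ for all small $\varepsilon$. Its expected volume is at most $(2\varepsilon)^mZ$, because a centered Gaussian density is largest at zero. Fatou's lemma gives

$$P(\mathcal B)\le b^mZ. \tag{14}$$

To bound $Z$, we consider the scaled process $\theta f$. If $\partial_1(h-\theta f)\ge a/2$ on $S$, then the set of $t$ with $\|\theta f_t-h_t\|_\infty\le\varepsilon$ has volume at most $(4\varepsilon/a)^m$. Therefore

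$$\int_AP\big(\partial_1(h-\theta f)\ge a/2\text{ on }S,\ \|\theta f_t-h_t\|_\infty\le\varepsilon\big)\,dt\le(4\varepsilon/a)^m .$$

For $t\in A$ with associated function $g$, the event in the integral contains $\{\theta f-g\in U\}$, where

$$U=\{v:\|\partial_1v\|_\infty\le a/2,\ \|v_t\|_\infty\le\varepsilon\}.$$

By the Cameron–Martin and correlation inequalities, its probability is at least $\exp(-m/2)\,P_b\,P(\|\theta f_t\|_\infty\le\varepsilon)$. Dividing by $(2\varepsilon)^m$ and applying Fatou's lemma, we obtain

$$\exp(-m/2)\,P_b\,\theta^{-m}Z\le(2/a)^m.$$

Together with (14), this gives $P(\mathcal B)\le5^{-m}\exp(m/2)/P_b\le\exp(-m)/P_b$. ∎

**Lemma B.2.** Let $S$ lie in a set $U\subset\mathbb X$ of diameter $O(\rho)$, and let $h,b$ be independent of $m$. Outside an event of probability $O(\exp(-m))$, the following holds for all $t$ satisfying (13). Every $v\in\mathcal H$ with $\|v\|_k\le1$ and $v_t=0$ satisfies $|\partial_1v|\le C/\sqrt m$ on $U$.

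*Proof.* Apply Lemma B.1 with $a=b$. If $\partial_1v>\zeta>0$ on $S$, then $g=h-bv/\zeta$ is admissible there, so $\|h\|_k+b/\zeta\ge\sqrt m/10$. For large $m$, this implies $\min_S\partial_1v\le20b/\sqrt m$. The oscillation of $\partial_1v$ on $U$ is $O(\rho^\alpha)=O(m^{-1/2})$, which gives the upper bound. The same argument applies to $-v$. ∎

In the rest of the proof, $\Xi$ denotes the distinct inputs and $K$ their kernel matrix. Averaging the repetitions leaves $\nu_N$ and $\sigma_N$ unchanged and gives noise variance $\bar\sigma^2=\sigma_n^2/R$.

*Proof of part (a).* We work on $E_\kappa$ and apply Lemma B.1 with $J=\mathbb I$, $h=\kappa\psi$, $a=\kappa/2$ and $b=3\kappa$. Let $g$ be the minimum norm interpolant of $f_\Xi$.

If $\|\partial_1g\|_\infty<\kappa/2$, the lemma gives $\|g\|_k\ge\sqrt m/60$. Otherwise, the embedding of $\mathcal H$ in $C^1$ gives $\|g\|_k\ge c\kappa=c\sqrt m$. Since $\bar\sigma^2\le\mu_m$, there is $c_1>0$ such that, with probability tending to one,

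$$Q:=f_\Xi^\top(K+\bar\sigma^2I)^{-1}f_\Xi\ge\tfrac12f_\Xi^\top K^{-1}f_\Xi=\tfrac12\|g\|_k^2\ge c_1^2m .$$

Let $\bar\nu$ be the posterior mean with the measurements replaced by $f_\Xi$. Then $\|\bar\nu\|_k^2\le Q$, and (3) gives

$$\langle\bar\nu,\psi\rangle_k=\psi_\Xi^\top(K+\bar\sigma^2I)^{-1}f_\Xi=Q/\sqrt m .$$

Kernel sections at interior points span a dense subspace of $\mathcal H$. Choose a finite sum $\psi_0=\sum_la_lk(\cdot,p_l)$, independent of $m$, with $\|\psi-\psi_0\|_k\le c_1/2$. Then

$$\sum_la_l\bar\nu(p_l)=\langle\bar\nu,\psi_0\rangle_k\ge\frac Q{\sqrt m}-\frac{c_1}2\sqrt Q\ge\frac{c_1^2}2\sqrt m .$$

Given $f$, the difference $\nu_N(p_l)-\bar\nu(p_l)$ is centered Gaussian, with variance at most $k(p_l,p_l)$ by (9). It is therefore bounded in probability, as is $f(p_l)$. This proves (a). ∎

For the other two parts, define

$$\sigma_\circ(x)=\sup\{v(x):\|v\|_k\le1,\ v_\Xi=0\},$$

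the standard deviation for noise-free data. The interpolation weights $w$ satisfy $\mu_m\|w\|^2\le w^\top Kw\le k(x,x)$. Inserting them in (9) and using $\bar\sigma^2\le\rho^2\mu_m/m$ gives

$$\sigma_N^2(x)\le\sigma_\circ^2(x)+k(x,x)\rho^2/m . \tag{15}$$

*Proof of part (b).* Let $h=\kappa\psi$. On $E_\kappa$, the gradient of $h-f$ is bounded and $\kappa/2\le\partial_1(h-f)\le3\kappa$. The first coordinates of the $\xi_j$ therefore lie within $C\rho$ of each other.

Choose $O(1/\rho)$ overlapping deterministic intervals $J$, with lengths between $2\rho$ and $O(\rho)$, such that one of them always contains these coordinates in its interior. Apply Lemma B.2 to each interval. The total failure probability is $O(\exp(-m)/\rho)\to0$.

Let $x$ be a point of the corresponding segment $J\times\{z_1\}$ at distance $\rho$ from $\xi_1$. Integrating $\partial_1v$ from $\xi_1$ to $x$ gives $\sigma_\circ(x)\le C\rho/\sqrt m$. By (15), $\sigma_N(x)$ satisfies a bound of the same order.

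Since $f_\Xi=h_\Xi$ and $x$ depends only on $f$, (9) gives

$$|\nu_N(x)-h(x)|\le(\|h\|_k+O_P(1))\,\sigma_N(x)=o_P(\rho).$$

On the other hand, $|f(x)-h(x)|\ge\kappa\rho/2$. This proves (4). ∎

*Proof of part (c).* Let $x_0=(t_0,z_0)$ be an interior zero of $\psi$, and write

$$f=f(x_0)\frac{k(\cdot,x_0)}{k(x_0,x_0)}+F .$$

The centered GP $F$ is independent of $f(x_0)$, and its RKHS is $\{v\in\mathcal H:v(x_0)=0\}$. This space contains $\psi$, so $\partial_1F(x_0)$ has positive variance. Choose $L\ge1$ such that the event

$$E=\{|\partial_1F(x_0)|\ge2/L,\ \|F\|_{C^{1,\alpha}}\le L\}$$

has probability at least $0.9$.

Choose distinct $z_1,\dots,z_m\ne z_0$ within distance $\rho$ of $z_0$. Put

$$J=[t_0-2L^2\rho,\,t_0+2L^2\rho],\qquad U=J\times\{z:\|z-z_0\|\le\rho\}.$$

For large $m$, the event $E$ implies $1/L\le|\partial_1F|\le L$ on $U$. Since $|F(t_0,z_j)|\le L\rho$, the function $F$ then has exactly one zero $\xi_j$ on each segment $J\times\{z_j\}$, and this zero is interior.

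Measure $R$ times at each of $x_0,\xi_1,\dots,\xi_m$. Take $R$ as in (b), with $\mu_m$ computed for $z_0,\dots,z_m$. Outside $E$, use $\xi_j=(t_0,z_j)$.

Let $x=(t_0+\rho,z_0)$. Apply Lemma B.2 to $F$ with $h=0$ and $b=L$, and integrate $\partial_1v$ from $x_0$ to $x$. With (15), this gives $\sigma_N(x)\le C\rho/\sqrt m$ on $E$, up to probability $o(1)$.

Replacing $F$ by $-F$ preserves the law of $f$, the event $E$ and all the data. On $E$, it changes $f(x)$ by $2|F(x)|\ge2\rho/L$. Hence every estimator satisfies

$$P\big(E\cap\{|f(x)-\hat f(x)|\ge\rho/L\}\big)\ge P(E)/2\ge0.45,$$

which proves (c). ∎

## C Proof of Theorem 3.3

We use the notation of Appendix B with $J=\mathbb I$ and $h=\kappa\psi$, and identify $E_\kappa$ with an open convex subset of $C^1$. On this set, let $t(f)$ be the vector of first coordinates of the rest positions. Put $\mathcal J(g,t)=\prod_j\partial_1(h-g)(t_j,z_j)$.

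Let $\Phi(g,t)$ be bounded, continuous and zero for $g\notin E_\kappa$. By a change of variables in each coordinate,

$$(2\varepsilon)^{-m}\int\Phi(f,t)\,\mathcal J(f,t)\,1\{\|f_t-h_t\|_\infty\le\varepsilon\}\,dt$$

is bounded by $\|\Phi\|_\infty$ and tends to $\Phi(f,t(f))$ as $\varepsilon\to0$. Take expectations, and write $f$ as the interpolant of $f_t$ plus an independent remainder. Dominated convergence gives

$$E\,\Phi(f,t(f))=\int p_t(h_t)\int\Phi(g,t)\,\mathcal J(g,t)\,\pi_t(dg)\,dt .$$

Here $p_t$ is the density of $f_t$, and $\pi_t$ is the GP conditioned on $f_t=h_t$. Such functions $\Phi$ determine a measure on $E_\kappa\times\mathbb I^m$. Thus, given the rest positions and $f\in\mathcal C$, the law of $f$ is proportional to $W\,d\pi$. Its mean is $\nu^*$.

The function $W$ is log-concave, because it is a product of positive affine functions on a convex set. Under $\pi$, the value $g(x)$ is Gaussian with variance $\sigma_\circ^2(x)\le\sigma_N^2(x)$. If this variance is zero, then $f(x)=\nu^*(x)$.

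Otherwise, write $g$ as an affine function of $g(x)$ plus an independent Gaussian remainder. Integrating a jointly log-concave function against a Gaussian measure preserves log-concavity [22]. The conditional density of $f(x)$ is therefore a Gaussian density of variance $\sigma_\circ^2(x)$ times a log-concave function. By the Brascamp–Lieb inequality [23], this density and all its exponential tilts have variance at most $\sigma_\circ^2(x)$. Integrating the second derivative of the log-moment generating function and applying Chernoff's bound gives, conditionally,

$$P\big(|f(x)-\nu^*(x)|>\sqrt\beta\,\sigma_N(x)\big)\le2\exp(-\beta/2).$$

Take a union bound over a minimal $\tau$-net. Both $f$ and $\nu^*$ are $L_f$-Lipschitz, and $\sigma_N$ has modulus of continuity $\sqrt{2L_k\tau}$. The bound therefore extends to $\mathbb X$ as stated. ∎

## D Proof of Theorem 3.4

Put $B=L_f\Gamma/\sigma_n$ and $a_i=(f(x_i)-f(\tilde x_i))/\sigma_n$. Let $b_i=a_i\,1\{\sum_{j\le i}a_j^2\le B^2\}$. The $b_i$ are predictable and satisfy $\sum_ib_i^2\le B^2$. Define a probability measure by

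$$\frac{dP'}{dP}=\exp\Big(-\sum_{i\le N}\frac{b_i\epsilon_i}{\sigma_n}-\frac12\sum_{i\le N}b_i^2\Big).$$

Under $P'$, the law of $f$ is unchanged. The variables $\epsilon_i'=\epsilon_i+\sigma_nb_i$ are i.i.d. $\mathcal N(0,\sigma_n^2)$ and independent of $f$. Define auxiliary data recursively by

$$x_i'=\Pi_i(y_1',\dots,y_{i-1}'),\qquad y_i'=f(x_i')+\epsilon_i'.$$

Their inputs are non-informative under $P'$. For a fixed point $p$, the event $A=\{|f(p)-\nu_N'(p)|>\sqrt\beta\sigma_N'(p)\}$ therefore satisfies $P'(A)\le\exp(-\beta/2)$.

We have $dP/dP'=\exp(\sum b_i\epsilon_i'/\sigma_n-\frac12\sum b_i^2)$. For $r>1$, the exponential martingale property gives

$$E'\big[(dP/dP')^r\big]\le\exp\big(r(r-1)B^2/2\big).$$

Hölder's inequality with $r=\sqrt\beta/B$ yields

$$P(A)\le\exp\Big(-\frac\beta2\Big(1-\frac1r\Big)+\frac{(r-1)B^2}2\Big)=\exp\Big(-\frac{(\sqrt\beta-B)^2}2\Big)=\frac\delta{M(\tau)} .$$

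Take a union bound over a minimal $\tau$-net.

Under the two conditions of the theorem, $b_i=a_i$ for all $i$. By induction, $(x_i',y_i')=(\tilde x_i,y_i)$, so the bound holds on the net for $\tilde\nu_N$ and $\tilde\sigma_N$. Taking $g=0$ in (8) shows that $\|\tilde\nu_N\|_k\le\|y\|/\sigma_n$. By (11), extending the bound to $\mathbb X$ costs at most $\gamma$. ∎

## E Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* By (6), the vector $(e,\dot e)$ is the convolution of $G$ with the model error along the trajectory. The bound (2) holds for all $x$ and $N$ simultaneously, so it can be inserted in this convolution. The second inequality follows from (7). ∎

*Proof of Theorem 4.2.* The projection does not increase distances. Before projection, the difference between the simulated and true states is the convolution of $G$ with the signal equal to

$$\epsilon_i+f(x_i)-f(x(t))\qquad\text{on }[t_i,t_{i+1}).$$

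The term $f(x_i)-f(x(t))$ is bounded by $L_fV\Delta$. Its contribution to the Euclidean norm over all $N$ samples is at most $3L_fV\Delta\sqrt N/k_c=3L_fV\sqrt{T\Delta}/k_c$.

The noise contributes $A\epsilon$, where $A$ is a discrete convolution with coefficients $c_l=\int_{(l-1)\Delta}^{l\Delta}G\,dt$. By (7),

$$\|A\|\le\sum_l\|c_l\|\le\frac3{k_c},\qquad\|A\|_F^2\le N\Delta\int_0^\infty\|G\|^2dt\le\frac{3T}{k_c}.$$

Gaussian concentration gives $\|A\epsilon\|\le\sigma_n(\|A\|_F+\|A\|\sqrt{2\log(1/\delta)})$ with probability at least $1-\delta$. Adding both contributions gives $\Gamma$. ∎

## F Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Write $f=g(q)+\theta\dot q$, where $g\sim\mathcal{GP}(0,k_1)$ and $\theta\sim\mathcal N(0,1)$. Almost surely $g\in C^{1,1/3}$, and the RKHS of $k_1$ is the Sobolev space $H^2$. Constants in $O(\cdot)$ may depend on the sample.

*The trajectory.* With $b=T+1-\theta$, equation (6) becomes

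$$\ddot e+b\dot e+Te=F(t):=g(q(t))+\theta/T. \tag{16}$$

Its characteristic roots are $-1+O(1/T)$ and $-T+O(1)$. Its impulse response $\phi$ therefore satisfies $\phi(0)=0$ and

$$|\phi(t)|\le CT^{-1}\exp(-t/2),\qquad|\dot\phi(t)|\le CT^{-1}\exp(-t/2)+C\exp(-Tt/2).$$

Hence $e,\dot e=O(1/T)$, the state stays in $\mathbb X$, and $\dot F=g'(q)\dot q=O(1/T)$.

For $t\ge-T/2$, up to exponentially small terms, $\dot e=\phi*\dot F$ and $\ddot e=\dot\phi*\dot F$. The first identity gives $\dot e=O(T^{-2})$. For $t\in[0,T]$ and $0\le r\le T/2$, it follows that

$$|\dot F(t-r)-\dot F(t)|=O\big(T^{-4/3}(1+r)\big).$$

Since $\int_0^{T/2}\dot\phi=\phi(T/2)$ is exponentially small, we may subtract $\dot F(t)$ inside the second convolution. This gives $\ddot e=O(T^{-7/3})$ on $[0,T]$. The sampled positions $q_i$ have spacing $(1+o(1))/N$ and cover $[1/4,3/4]$.

*The regressors.* Let $K$ be the kernel matrix of $k_1$ at the $q_i$, and put $\langle v,v'\rangle_*=v^\top(K+\sigma_n^2I)^{-1}v'$. Let $a$ be the vector of sampled velocities and $\bar g=(g(q_i))_i$. By (16),

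$$ba=\bar g+\omega,\qquad\omega_i=1+1/T-\ddot e(t_i)-Te(t_i).$$

The term $\ddot e$ has Euclidean norm $O(\sqrt N\,T^{-7/3})=O(T^{2/3})$. As a function of $q$, the term $Te$ is bounded and has a bounded derivative. Its second derivative is $\ddot e/\dot q^3=O(T^{2/3})$. By (8), therefore, $\|\omega\|_*=O(T^{2/3})$.

Next, every $v\in C^1[-2,2]$ satisfies

$$cN\int_{1/4}^{3/4}v^2-\frac CN\|v'\|_\infty^2\le\sum_iv(q_i)^2\le CN\int_{-2}^2v^2+\frac CN\|v'\|_\infty^2 .$$

Apply this in (8) with $v=g-h$ and $h\in H^2$. Up to deterministic factors and an additive $o(1)$, it bounds $\|\bar g\|_*^2$ below and above by expressions of the form

$$\min_h\ \|h\|_{k_1}^2+N\|g-h\|_{L^2(J)}^2=\sum_j\zeta_j^2\frac{N\ell_j}{1+N\ell_j},$$

where $J$ is a fixed interval. The $\zeta_j$ are the independent standard normal Karhunen–Loève coefficients, and the eigenvalues $\ell_j$ are of order $j^{-4}$. By Chebyshev's inequality, $\|\bar g\|_*^2$ is of exact order $N^{1/4}=T^{3/2}$ with probability tending to one. Consequently,

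$$\|a\|_*=O(T^{-1/4}),\qquad\langle a,\bar g\rangle_*\ge\frac{\|\bar g\|_*^2-\|\omega\|_*\|\bar g\|_*}{b}\ge c\sqrt T .$$

*The error.* The Sherman–Morrison formula gives

$$\nu_N(0,1)-\nu_N(0,0)=\frac{\langle a,\ \bar g+\theta a+\epsilon\rangle_*}{1+\|a\|_*^2}.$$

Given $f$, the term $\langle a,\epsilon\rangle_*$ is centered with variance at most $\|a\|_*^2$. The right side is thus at least $c\sqrt T=cN^{1/12}$ with probability tending to one. Since $f(0,1)-f(0,0)=\theta$, the claim follows. ∎

*Proof of Theorem 5.2.* Suppose that $q_d$ is an interior constant, $z$ is constant, $k_c=\lambda$, and $v=f-\hat f$ satisfies $\|v\|_{C^1}\le L$. Let $k_c$ be sufficiently large relative to $L$. Then the equation

$$k_c^2e^*=v(q_d+e^*,0,z)$$

has a unique solution, and $|e^*|\ge|v(q_d,0,z)|/(2k_c^2)$. By (7), a trajectory starting with zero error stays in $\mathbb X$, even if $z$ is switched. While $z$ is constant, the small-gain inequality $3L/k_c<1$ gives exponential convergence of $(e,\dot e)$ to $(e^*,0)$.

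During data collection, these conditions hold with probability tending to one. As $\Delta\to\infty$ for fixed $m$, the inputs converge to those of the rest experiment on the plane $\dot q=0$, with $\psi=q$ and $\kappa=k_c^2=\sqrt m$. The restriction of $k$ to this plane is a Matérn kernel of the same smoothness, so Theorem 3.2(a) applies.

For fixed $f$ and noise, $\nu_N$ depends continuously on the inputs. We can therefore choose $\Delta_m$ so large that

$$\max_l|f(p_l)-\nu_N(p_l)|\ge c\sqrt m$$

still holds with probability tending to one.

Use the points $p_l$ as set-points, and apply the first paragraph with $\hat f=\nu_N$. At the maximizing point, $|e^*|\ge c\sqrt m/(2k_c\lambda)$. Since $N\le Cm^{2s+1}$, this proves the theorem. ∎
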